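# On the Optimal Size of Rectifier Networks of Every Depth for the Representation of Spherical Class Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how many rectifier units are needed to approximate the $d$-dimensional Euclidean ball with relative volume error $\epsilon$. The result holds for every dimension, every depth and every $\epsilon$ below an absolute constant. With at most $L$ hidden layers, the optimal number is of order $d\min_{l\le L} lQ^{1/(2l)}$, where $Q=d/\epsilon$ if the decision region must contain the ball, and $Q=\sqrt d/\epsilon$ if errors are allowed on both sides. In the second case, one hidden layer needs $\Theta(d^{5/4}\epsilon^{-1/2})$ units, and networks of unrestricted depth need $\Theta(d\log(d/\epsilon))$. Both lower bounds exceed what can be obtained by counting boundary facets. They are proved by using the logarithmic barriers of the linear regions to move volume across the sphere without changing its predicted label.

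## 1. Introduction

A classifier is judged by its decision region, and very different functions can have the same decision region. Lower bounds for function approximation therefore do not tell us how large a classifier must be. An, Bennamoun and Boussaid (2017) studied this question for the unit ball $B\subset\mathbb R^d$. They built a rectifier network with $O(d\log(d/\epsilon))$ units, and the same order of layers, whose decision region contains $B$ and exceeds it by relative volume at most $\epsilon$. They also estimated that a single hidden layer needs about $d^{3/2}\epsilon^{-1/2}$ units to generate the number of facets used in a polytopal approximation of that accuracy. Their analysis does not decide whether either bound is optimal, what happens at intermediate depths, or how much is saved if both classes may be misclassified.

This paper answers all three questions. For a network with output $f$, let $P_f=\{x:f(x)\le0\}$, and let $|\cdot|$ denote volume. Among networks with at most $L$ hidden layers, define

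- $N_L^{\rm out}(d,\epsilon)$ as the least number of hidden units for which $B\subset P_f$ and $|P_f\setminus B|\le\epsilon|B|$;
- $N_L^{\rm sym}(d,\epsilon)$ as the least number of hidden units for which $|P_f\triangle B|\le\epsilon|B|$.

The weights are arbitrary real numbers, and $P_f$ need not be convex. Put
$$F_L(Q)=\min_{l\in\{1,\dots,L\}} l\,Q^{1/(2l)}.$$
Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge2$, $L\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$N_L^{\rm out}(d,\epsilon)\asymp d\,F_L(d/\epsilon),\qquad N_L^{\rm sym}(d,\epsilon)\asymp d\,F_L(\sqrt d/\epsilon).$$
*The lower bounds allow arbitrary skip connections. The upper bounds use none.*

The contributions are as follows.

i) **A sharp lower bound for outer approximation at every depth** (Sec. 4). In particular, the size of the network of An et al. is optimal, although its depth is not.

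ii) **A sharp lower bound for two-sided errors, beyond facet counting** (Sec. 5). Counting facets can give at best $d\epsilon^{-1/2}$ units for one hidden layer and $d\log(1/\epsilon)$ for unrestricted depth. The true orders are $d^{5/4}\epsilon^{-1/2}$ and $d\log(d/\epsilon)$. Thus even a small constant error requires a superlinear number of units at any depth. This is the main part of the paper.

iii) **Matching networks at every depth** (Sec. 6). The optimal size is reached with $O(\log(d/\epsilon))$ layers, which is fewer by a factor of $d$ than in An et al. This depth is also necessary.

Section 2 reviews earlier work, and Section 3 counts the linear regions that meet a sphere. Sections 4 and 5 prove the lower bounds, Section 6 gives the constructions, and Section 7 concludes.

## 2. Related Work

The number of linear regions of a rectifier network was studied by Montúfar et al. (2014), Raghu et al. (2017) and Serra et al. (2018). Section 3 adapts the layer-by-layer count from this literature to spheres.

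Telgarsky (2016) used repeated folding to separate depths, and Yarotsky (2017) used it to approximate $t^2$. Our construction is a multiscale form of Yarotsky's. Folding also underlies the polyhedral approximation of the ball by Ben-Tal and Nemirovski (2001).

Safran and Shamir (2017) proved that, at width $m$ and depth $l$, the squared $L_2$ error for a strongly convex function on a cube is at least of order $(2m)^{-4l}$. They also proved an exponential lower bound for fitting the indicator of a ball by one hidden layer, under a specially chosen distribution. These results concern the values of $f$, whereas we constrain only its sign.

For polytopes, Kur (2020) showed that $(C/\epsilon)^{(d-1)/2}$ facets suffice for relative symmetric difference $\epsilon$, matching a lower bound of Ludwig, Schütt and Werner (2006). This is why facet counting cannot give the second half of Theorem 1. Gorodzha, Hoehner and Kur (2026) showed that requiring simplicial facets multiplies the asymptotic error by a factor of order $\sqrt d$. We find the same factor for networks, whose decision regions need be neither convex nor simplicial.

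The closest precedent for Section 5 is the dispersion theorem of Rademacher and Vempala (2008). It bounds from below the variance of $\|x\|^2$ on a polytope with polynomially many facets, with a logarithmic loss, and they apply it to decision trees. The principle that few constraints force the norm to vary is theirs. Here we need that variation to occur across one prescribed sphere, within a thin shell, and with only a constant loss.

Our tool is the barrier ellipsoid of Dikin (1967). Inequality (6) below is the strong self-concordance estimate of Laddha, Lee and Vempala (2020). Adding a multiple of the identity to the barrier Hessian is a device used by Mangoubi and Vishnoi (2022) for sampling.

## 3. Cells of Rectifier Classifiers

In Sections 3–5 we fix a network with $L$ hidden layers, of widths $n_1,\dots,n_L$, and put $N=\sum_l n_l$. Since $F_L$ is nonincreasing in $L$, it is enough to prove the lower bounds for the actual depth.

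Hidden unit $i$ outputs $\max(0,z_i)$, where the preactivation $z_i$ is an affine function of the input and of the outputs of all earlier layers. We treat the network output $z_0=f$ as the only preactivation of layer $L+1$.

Let $\mathcal C_0=\{\mathbb R^d\}$. The preactivations of layer $l$ are affine on each cell of $\mathcal C_{l-1}$. Cutting each such cell along the zero sets of the nonconstant ones gives a family $\mathcal C_l$ of disjoint open convex polyhedra. These cover $\mathbb R^d$ outside finitely many hyperplanes. By construction:

- every hidden preactivation is affine on each cell of $\mathcal C_{L-1}$;
- $f$ is affine on each cell of $\mathcal C_L$;
- each cell of $\mathcal C_{L+1}$ is contained in $P_f$ or disjoint from it.

The size of the network will enter through
$$u=\frac{36N}{dL},\qquad \Theta=\max\{1+u,\,Lu\}\,(1+u)^{L-1}.$$

**Lemma 2.** *Let $S\subset\mathbb R^d$ be a round sphere of dimension $k\ge d/3$, and let $R_l$ be the number of cells of $\mathcal C_l$ that meet $S$. Then*
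$$R_L\le\Theta^k,\qquad \binom Nk R_{L-1}\le\Theta^k.$$

**Proof.** We first show that $n$ affine functions have at most $2\sum_{j\le k}\binom nj$ strict sign patterns on $S$. A small perturbation destroys no pattern, so we may assume that their zero sets meet transversally on $S$. The common zero set $S_J\subset S$ of a subfamily $J$ is then empty or a sphere of dimension $k-|J|\ge0$. A generic linear function has two critical points on each nonempty $S_J$, with nonzero Lagrange multipliers for the functions in $J$.

Maximise this linear function over the closure of the set of points with a given pattern. The maximiser is a critical point on $S_J$, where $J$ consists of the functions vanishing there. It determines the signs outside $J$ by evaluation, and the signs in $J$ through the multipliers. This proves the claim.

The number of patterns is therefore at most $(1+6n/k)^k$. Indeed, for $n\le k$ it is at most $2^n\le(1+n/k)^k$, and for $n>k$ it is at most $2(en/k)^k$. Applying this in each cell and using the arithmetic–geometric mean inequality gives
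$$R_l\le\Big(1+\frac{6N}{kl}\Big)^{kl}\qquad(1\le l\le L).$$
Hence $R_L\le(1+u)^{kL}$. Also $R_{L-1}\le(1+u)^{k(L-1)}$, because $R_0=1$ and $L-1\ge L/2$ for $L\ge2$. Finally, $\binom Nk\le(eN/k)^k\le(Lu)^k$. ∎

**Lemma 3.** *If $0<a\le1$, $Q\ge e/a^4$ and $\Theta\ge a\sqrt Q$, then $N\ge c\,a\,d\,F_L(Q)$.*

**Proof.** Recall that $N=dLu/36$. If $u\ge1$, then $\Theta\le(4u)^L$, so $u\ge aQ^{1/(2L)}/4$, as required.

If $u<1$, use $Q^{1/4}\le\Theta\le e^{2Lu}$ to get $1\le\ln Q\le8Lu$. Then $l=\lceil(\ln Q)/8\rceil$ is at most $L$, and $F_L(Q)\le e^4l\le9e^4Lu$. ∎

We write $S_r=\{x\in\mathbb R^d:\|x\|=r\}$, and $\mathbb E_r$ for the average over $S_r$.

## 4. Required Size for Outer Approximations of Spherical Boundaries

When the decision region contains the ball, the classical cap covering argument applies to each cell separately.

**Theorem 4.** *If $\epsilon\le1/32$, $B\subset P_f$ and $|P_f\setminus B|\le\epsilon|B|$, then $N\ge c\,d\,F_L(d/\epsilon)$.*

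**Proof.** The shell $1<\|x\|\le(1+2\epsilon)^{1/d}$ has volume $2\epsilon|B|$. It therefore contains a sphere $S_r$ at least half of which lies outside $P_f$.

For $K\in\mathcal C_L$, the set $K\cap\{f>0\}$ is convex and disjoint from $B$, so a hyperplane separates it from $B$. Its intersection with $S_r$ thus lies in a cap of angular radius $\vartheta<\pi/2$, where
$$\sin^2\vartheta=1-r^{-2}\le2\ln r\le4\epsilon/d.$$
The convex hull of this cap lies in the half-ball with the same base. By monotonicity of surface area for convex bodies, the cap covers a fraction at most $\frac12\sin^{d-1}\vartheta$ of $S_r$.

Lemma 2 with $k=d-1$ now gives $\Theta^{d-1}(4\epsilon/d)^{(d-1)/2}\ge1$. Thus $\Theta\ge\frac12\sqrt{d/\epsilon}$, and Lemma 3 applies. ∎

## 5. Limit on the Compressive Power under Two-Sided Errors

For two-sided errors we need the shape of the cells as well as their number. The *barrier matrix* of a family of affine functions $z_i$ is
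$$H(x)=\sum_i b_i(x)b_i(x)^T,\qquad b_i=\frac{\nabla z_i}{z_i},$$
with $b_i=0$ if $z_i$ is constant. If $h^TH(x)h<1$, then none of the functions changes sign between $x$ and $x+h$. Small eigenvalues of $H$ therefore indicate directions in which a cell is wide.

Sections 5.1 and 5.2 show that a small network has many such directions on a large part of every sphere near $S_1$. Section 5.3 turns these directions into classification errors.

For a symmetric matrix $M$ and a subspace $E$, let $M|_E$ be the restriction of its quadratic form to $E$. For $\lambda>0$ and $M\succeq0$, put
$$\Psi(M)=\frac{\det M}{\det(\lambda I+M)}.$$
This is nondecreasing in each eigenvalue, and hence in the positive semidefinite order.

### 5.1 Barrier Matrices on a Sphere

**Lemma 5.** *If $v_1,\dots,v_m$ are linearly independent vectors with Gram determinant $g$, then*
$$\int_{\mathbb R^m}\frac{dz}{\det\big(I+\lambda\sum_i z_i^2v_iv_i^T\big)}\le\frac{(\pi/\sqrt\lambda)^m}{\sqrt g}.$$

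**Proof.** By scaling, take $\lambda=1$. The denominator is $\sum_Jg_J\prod_{i\in J}z_i^2$, where $g_J$ is the Gram determinant of $(v_i)_{i\in J}$ and $g_\emptyset=1$.

For arbitrary positive coefficients $g_J$, the integral is at most $\pi^m\prod_Jg_J^{-1/2^m}$. To see this, write the denominator as $\alpha+\beta z_m^2$. Integration in $z_m$ gives $\pi/\sqrt{\alpha\beta}$. Apply Cauchy–Schwarz in the remaining variables, and then the induction hypothesis to $1/\alpha$ and $1/\beta$.

Fischer's inequality $g_Jg_{J^c}\ge g$ gives $\prod_Jg_J\ge g^{2^{m-1}}$, which finishes the proof. ∎

**Lemma 6.** *Let $t(s)=\sqrt{\alpha(s-s_1)(s_2-s)}$, where $\alpha>0$ and $s_1<s_2$. Then*
$$\int_{s_1}^{s_2}\frac{t\,ds}{t^2+s^2}\le14.$$

**Proof.** By reflection, it suffices to bound the part with $s>0$ by $7$. With $\rho=t/s$, the integrand is $\frac{\rho}{1+\rho^2}\frac{ds}{s}$. For $s>\max(0,3s_1)$,
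$$\frac{d\ln\rho^2}{d\ln s}=\frac{s_1}{s-s_1}-\frac{s_2}{s_2-s}\le-\frac12.$$
This range thus contributes at most $4\int_0^\infty d\rho/(1+\rho^2)=2\pi$. If $s_1>0$, the range $s_1<s\le3s_1$ contributes at most $\frac12\ln3$. The sum is less than $7$. ∎

The next estimate does not depend on the positions of the hyperplanes. In particular, they may be nearly parallel to each other or nearly tangent to the sphere.

**Lemma 7.** *Let $S\subset\mathbb R^{k+1}$, $k\ge1$, be a sphere centred at the origin, and let $H$ be the barrier matrix of $n$ affine functions. With $\sigma$ denoting surface area,*
$$\int_S\Psi\big(H(x)|_{x^\perp}\big)\,d\sigma(x)\le\binom nk\Big(\frac{28}{\sqrt\lambda}\Big)^k.$$

**Proof.** By scaling, let $S$ have radius one. The Cauchy–Binet formula writes the numerator of $\Psi$ as the sum of the numerators for all subfamilies of $k$ functions. Passing to a subfamily can only decrease the denominator. So it suffices to treat $n=k$, with linearly independent gradients $a_i=\nabla z_i$. We normalise them to unit length, which does not change $H$.

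Let $\nu$ be a unit vector orthogonal to all $a_i$, and write $x=y+t\nu$ with $y\in\nu^\perp$. Let $v_1,\dots,v_k$ be the basis of $\nu^\perp$ dual to the $a_i$, with Gram determinant $g$. Then $y=y_0+\sum_i z_iv_i$ for a fixed $y_0$. On each of the hemispheres $t>0$ and $t<0$, the $z_i$ are coordinates, with
$$t^2=1-\|y\|^2,\qquad d\sigma=\sqrt g\,dz/|t|.$$

The vectors $\tilde v_i=v_i-(v_i^Ty/t)\nu$ are tangent to $S$ and dual to the $a_i$. Hence $(H|_{x^\perp})^{-1}=\sum_i z_i^2\tilde v_i\tilde v_i^T$. Let $M=\lambda\sum_i z_i^2v_iv_i^T$, acting on $\nu^\perp$. Since $\tilde v_i^T\tilde v_j=v_i^T(I+yy^T/t^2)v_j$,
$$\frac1\Psi=\det\Big(I+M+\frac{Myy^T}{t^2}\Big)=\det(I+M)\Big(1+\frac{y^T(I+M)^{-1}My}{t^2}\Big).\tag{1}$$

At a given point, choose $j$ minimising $|z_j|$, and put $\mu=\lambda z_j^2/k$. Since $M^{-1}=\sum_i a_ia_i^T/(\lambda z_i^2)$, we have $M\succeq\mu I$. The last factor in (1) is therefore at least
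$$1+\frac{\mu}{1+\mu}\cdot\frac{1-t^2}{t^2}=\frac{1+\mu/t^2}{1+\mu}.$$

Let $M_j=M-\lambda z_j^2v_jv_j^T$. Since $M_ja_j=0$ and $v_j^Ta_j=1$, we have $v_j^T(I+M_j)^{-1}v_j\ge1$. Thus $\det(I+M)\ge(1+\mu)\det(I+M_j)$. Summing over the possible choices of $j$, we obtain
$$\Psi\le\sum_{j=1}^k\frac1{\det(I+M_j)}\cdot\frac{t^2}{t^2+\lambda z_j^2/k}.\tag{2}$$

Integrate term $j$ against $\sqrt g\,dz/|t|$, starting with the variable $z_j$. The matrix $M_j$ does not depend on $z_j$, and $t^2$ is a strictly concave quadratic in $z_j$. By Lemma 6,
$$\int\frac{|t|\,dz_j}{t^2+\lambda z_j^2/k}\le14\sqrt{k/\lambda}.$$
The vector $v_j$ has distance $v_j^Ta_j=1$ from the span of the other $v_i$, so those vectors also have Gram determinant $g$. Apply Lemma 5 to the remaining variables. Summing over $j$ and the two hemispheres gives at most
$$28\,k^{3/2}\pi^{k-1}\lambda^{-k/2}\le(28/\sqrt\lambda)^k.\qquad∎$$

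### 5.2 Width of the Cells

From now on, $H(x)$ is the barrier matrix of $z_0,z_1,\dots,z_N$ on the cell of $\mathcal C_{L+1}$ containing $x$, and
$$A(x)=(\lambda I+H(x))^{-1}.$$

**Proposition 8.** *If $\lambda\ge10^6d\,\Theta^2$, then*
$$\mathbb E_r\operatorname{tr}A\ge\frac d{24\lambda}\qquad\text{for every }r\ge\tfrac12.\tag{3}$$

**Proof.** Let $k=\lfloor d/2\rfloor\ge d/3$, and let $H'=H-b_0b_0^T$ be the contribution of the hidden units. Call $x\in S_r$ *narrow* if $H'(x)|_{x^\perp}$ has at least $k$ eigenvalues that are at least $\lambda$. Choose $x$ uniformly from $S_r$, and then choose a uniformly random $k$-dimensional subspace $E\subset x^\perp$. We estimate $\mathbb E\,\Psi(H'(x)|_E)$ in two ways.

Condition first on $W=E+\mathbb Rx$. Then $x$ is uniform on the $k$-dimensional sphere $S_r\cap W$, and $E$ is its tangent space. For almost every $W$, the cells cover almost all of this sphere. Its area is at least the volume of a $k$-dimensional ball of radius $r$, which is at least $(2r/\sqrt k)^k\ge k^{-k/2}$.

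On each cell of $\mathcal C_{L-1}$, the matrix $H'$ is the barrier matrix of $N$ fixed affine functions. Apply Lemma 7 once for each such cell meeting $S_r\cap W$, and count these cells by Lemma 2. This gives
$$\mathbb E\,\Psi(H'|_E)\le\big(28\,\Theta\sqrt{k/\lambda}\big)^k.\tag{4}$$

Condition instead on a narrow point $x$. Then $H'|_{x^\perp}\succeq\lambda\Pi$ for an orthogonal projection $\Pi$ of rank $k$ in $x^\perp$. Hence $\Psi(H'|_E)\ge2^{-k}\det(\Pi|_E)$. In any orthonormal basis of $x^\perp$, the principal $k\times k$ minors of $\Pi$ sum to one. Averaging over bases shows that $\det(\Pi|_E)$ has mean $\binom{d-1}k^{-1}\ge4^{-k}$. Together with (4), this yields
$$\Pr(x\text{ is narrow})\le\big(224\,\Theta\sqrt{k/\lambda}\big)^k\le\tfrac14.$$

If $x$ is not narrow, then $H'\preceq\lambda I$ on a subspace of $x^\perp$ of dimension $d-k$. It remains to account for $b_0$.

- If $d\ge3$, intersect this subspace with $b_0^\perp$. The intersection has dimension at least $d-k-1\ge d/4$, and $H\preceq\lambda I$ on it.
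- If $d=2$, apply Lemma 7 to the single function $f$ on each of the at most $\Theta$ cells of $\mathcal C_L$ meeting $S_r$. The tangential component of $b_0$ has length at least $\sqrt\lambda$ with probability at most $56\Theta/(2\pi r\sqrt\lambda)\le1/4$. At all other points that are not narrow, $H\preceq2\lambda I$ on the tangent line.

In both cases, with probability at least $1/2$, the matrix $A$ has at least $d/4$ eigenvalues that are at least $1/(3\lambda)$. This proves (3). ∎

### 5.3 From Wide Cells to Classification Errors

We now construct a vector field that moves points outwards and keeps each point in its cell. Define
$$\kappa=\frac{\sqrt d}\lambda,\qquad\Gamma=x^TAx,\qquad w=\frac\Gamma{\Gamma+\kappa^2},\qquad U=\frac{\kappa Ax}{\Gamma+\kappa^2}.$$
These functions are smooth on each cell of $\mathcal C_{L+1}$. In the local norm $\|h\|_x^2=h^TA(x)^{-1}h$, we have $\|U\|_x^2=w(1-w)$. Consequently
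$$x^TU=\kappa w,\qquad\|U\|^2\le w/\lambda\le\kappa w,\qquad|b_i^TU|\le\tfrac12\ \text{ for all }i.\tag{5}$$
Let $DU$ be the Jacobian matrix of $U$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma 9.** *On each cell,*
$$\|A^{-1/2}\,DU\,A^{1/2}\|_F\le5,\qquad\operatorname{div}U\ge\frac{\operatorname{tr}A}\kappa-5\sqrt{dw}.$$

**Proof.** Put $\xi=A^{1/2}x$, $p_i=A^{1/2}b_i$, $\gamma_i=p_i^T\xi$ and $G=\sum_i\gamma_ip_ip_i^T$. Since $\sum_i p_ip_i^T\preceq I$,
$$\|G\|_F^2=\sum_{i,j}\gamma_i\gamma_j(p_i^Tp_j)^2\le\sum_i\gamma_i^2\sum_j(p_i^Tp_j)^2\le\sum_i\gamma_i^2\le\|\xi\|^2=\Gamma.\tag{6}$$

The derivative of $A$ in direction $h$ is $2A\big(\sum_i(b_i^Th)b_ib_i^T\big)A$. It follows that
$$A^{-1/2}D(Ax)A^{1/2}=A+2G,\qquad A^{1/2}\nabla\Gamma=2(A+G)\xi.$$
Therefore $A^{-1/2}DU\,A^{1/2}=(1-w)A/\kappa+R$, where
$$R=\frac{2\kappa}{\Gamma+\kappa^2}\Big(G-\frac{\xi\xi^T}{\Gamma+\kappa^2}(A+G)\Big).$$
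Since $A\preceq I/\lambda$, we have $\|A\|_F\le\kappa$. Together with (6), this gives
$$\|R\|_F\le2\sqrt{w(1-w)}+2w(1-w)+2w\sqrt{w(1-w)}\le4\sqrt w.$$
The first assertion follows. For the second, take traces and use $|\operatorname{tr}R|\le4\sqrt{dw}$ and $w\operatorname{tr}A/\kappa\le\sqrt{dw}$. ∎

The next lemma shows that the outward motion is of order $\kappa$ on a fixed fraction of every sphere near $S_1$.

**Lemma 10.** *Suppose that $\lambda\ge d$ and that (3) holds. Put $c_0=10^{-6}/4$. If $|r-1|\le1/(4d)$, then $w\ge c_0$ on a fraction at least $c_0$ of $S_r$.*

**Proof.** Let $m(r)=r^{d-2}\,\mathbb E_rw$. Apply the divergence theorem to the part of a cell where $r_1<\|x\|<r_2$ and every nonconstant $z_i$ satisfies $|z_i|>\eta$. By (5), $|U^T\nabla z_i|\le|z_i|/2$, so the flux through the flat faces tends to zero with $\eta$. By Lemma 9, $|\operatorname{div}U|\le5\sqrt d$. Letting $\eta\to0$ and summing over the cells gives
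$$\kappa\big(m(r_2)-m(r_1)\big)=\int_{r_1}^{r_2}r^{d-1}\,\mathbb E_r\operatorname{div}U\,dr.$$
Thus $m$ is locally Lipschitz. By Lemma 9, (3) and Jensen's inequality, for almost every $r\ge1/2$,
$$m'(r)\ge\lambda r^{d-1}\Big(\frac1{24}-5\sqrt{\mathbb E_rw}\Big).$$

On the interval $|r-1|\le1/(2d)$, both $r^{d-1}$ and $r^{d-2}$ lie in $[\frac12,2]$. Hence $m'\ge\lambda/64$ at almost every point of this interval where $m<10^{-6}$.

Suppose that $m(r_0)<10^{-6}$ for some $r_0$ with $|r_0-1|\le1/(4d)$. Then $m$ stays below $10^{-6}$ as $r$ decreases from $r_0$ to $1-1/(2d)$. Since $m\ge0$, integration gives $m(r_0)\ge\lambda/(256d)>10^{-6}$, a contradiction.

So $\mathbb E_rw\ge2c_0$ in the stated range. The lemma follows because $w\le1$. ∎

**Proposition 11.** *If $\lambda\ge d^{3/2}$ and (3) holds, then*
$$|P_f\triangle B|\ge c_1\frac{d^{3/2}}\lambda|B|$$
*for an absolute constant $c_1>0$.*

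**Proof.** Let $\theta=1/10$ and $T_\pm(x)=x\pm\theta U(x)$.

*The maps preserve cells.* Fix a cell of $\mathcal C_{L+1}$ and extend its preactivations affinely. The cell is the set on which the nonconstant ones have prescribed signs. By (5), each of them satisfies
$$z_i(T_\pm x)/z_i(x)=1\pm\theta b_i^TU\in[\tfrac{19}{20},\tfrac{21}{20}].$$
So $T_\pm x$ lies in the same cell as $x$, and receives the same label.

*The maps are injective.* Suppose $T_+x=T_+y$. Then $x$ and $y$ lie in one cell, and all the ratios $z_i(y)/z_i(x)$ lie in $[\beta^{-1},\beta]$, where $\beta=21/19$. The same holds with $y$ replaced by any point $p$ of the segment $[x,y]$. Thus $\|\cdot\|_p$ and $\|\cdot\|_x$ differ by a factor of at most $\beta$. Integrating $DU$ along the segment and using Lemma 9,
$$\|x-y\|_x=\theta\|U(y)-U(x)\|_x\le5\theta\beta^2\|x-y\|_x.$$
Since $5\theta\beta^2<1$, we have $x=y$. The proof for $T_-$ is the same.

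*The maps cannot both contract volume strongly.* Let $J_\pm=|\det DT_\pm|$, and let $\zeta_1,\dots,\zeta_d$ be the complex eigenvalues of $DU$. Schur's inequality, applied to the similar matrix in Lemma 9, gives $\sum_j|\zeta_j|^2\le25$. Therefore
$$J_+J_-=\prod_j|1-\theta^2\zeta_j^2|\ge1-25\theta^2=\tfrac34.\tag{7}$$

*One of the two images is misclassified.* Note that $\kappa\le1/d$. Define
$$X=\big\{x:\ \big|\|x\|^2-1\big|<\theta c_0\kappa,\ w(x)\ge c_0\big\},\qquad Y=\big\{x:\ \big|\|x\|^2-1\big|\le\kappa\big\}.$$
Lemma 10 gives $|X|\ge c\,d\kappa|B|$, while $|Y|\le2d\kappa|B|$. By (5),
$$\theta\kappa w\le\pm\big(\|T_\pm x\|^2-\|x\|^2\big)\le3\theta\kappa.$$
Hence $T_+X\subset Y\setminus B$ and $T_-X\subset Y\cap B$. Because labels are preserved,
$$T_+(X\cap P_f)\subset P_f\setminus B,\qquad T_-(X\setminus P_f)\subset B\setminus P_f.$$
Injectivity and the change of variables formula now give
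$$\int_X\min(J_+,J_-)\le|P_f\triangle B|,\qquad\int_X\max(J_+,J_-)\le|T_+X|+|T_-X|\le|Y|.$$
By Cauchy–Schwarz and (7), the product of these two integrals is at least $\frac34|X|^2$. Thus $|P_f\triangle B|\ge c_1d\kappa|B|$, which is the claim. ∎

Combining the two propositions gives the main result of this section.

**Theorem 12.** *There is an absolute constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $|P_f\triangle B|\le\epsilon|B|$, then $N\ge c\,d\,F_L(\sqrt d/\epsilon)$.*

**Proof.** Take $\lambda=\max\{d^{3/2},10^6d\,\Theta^2\}$. Propositions 8 and 11 give $\epsilon\ge c_1d^{3/2}/\lambda$. If $\epsilon_0<c_1$, this forces $\lambda=10^6d\,\Theta^2$, and hence
$$\Theta^2\ge10^{-6}c_1\sqrt d/\epsilon.$$
For small enough $\epsilon_0$, Lemma 3 applies with $Q=\sqrt d/\epsilon$. ∎

## 6. Optimal Compression by Deep Rectifier Networks

Section 6.1 approximates the square of one coordinate, and Section 6.2 sums these approximations. A single uniform grid would lose a factor that depends on the range of the coordinates, so we fold along several grids at once.

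### 6.1 One Dimensional Space

**Lemma 13.** *Let $0<\delta\le1$ and $L\ge1$. A network with $L$ hidden layers of width at most $C\delta^{-1/(2L)}$, without skip connections, computes a function $\phi$ such that, for all real $t$,*
$$0\le t^2-\phi(t)\le\delta\max(1,t^4),\qquad\phi(t)\ge\max(0,2|t|-1).$$

**Proof.** Let $q=2^m$ be the least power of two with $q\ge4\delta^{-1/(2L)}$. For $0\le j\le m$, put $q_j=q/2^j$ and $\rho_j=2^{jL}$. Each set
$$\Lambda_l=\{i\rho_jq_j^{-l}:\ 0\le j\le m,\ 0\le i\le q_j\}$$
contains $0$ and has at most $2q$ elements. Define $s_0=|t|$, $s_l=\operatorname{dist}(s_{l-1},\Lambda_l)$ and
$$\phi(t)=t^2-s_L^2=\sum_{l=1}^L(s_{l-1}^2-s_l^2)=\sum_{l=1}^L\max_{p\in\Lambda_l}(2ps_{l-1}-p^2).\tag{8}$$
Every summand is nonnegative, and $1\in\Lambda_1$. This gives $\phi(t)\ge\max(0,2|t|-1)$.

Both $s_l$ and the $l$-th summand are continuous piecewise linear functions of $s_{l-1}\ge0$. Their breakpoints lie among the points of $\Lambda_l$ and the midpoints of consecutive points. Layer $l$ therefore needs at most $4q$ units $\max(0,s_{l-1}-p)$, and one more unit to carry the nonnegative partial sum of (8). In the first layer we double the units, using
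$$\max(0,|t|-p)=\max(0,t-p)+\max(0,-t-p)\qquad(p\ge0).$$

If $|t|\le\rho_j$, induction gives $s_l\le\rho_jq_j^{-l}$, so $s_L\le\rho_j^2q^{-L}$. For $|t|\le\rho_m=q^L$, the least such $j$ has $\rho_j\le2^L\max(1,|t|)$. For $|t|>q^L$, we have $s_L\le|t|\le t^2q^{-L}$. In either case
$$s_L\le(4/q)^L\max(1,t^2)\le\sqrt\delta\,\max(1,t^2).\qquad∎$$

### 6.2 High Dimensional Spaces

Rescaling the input does not change the size of a network, so we work with $D=\sqrt d\,B$. Let $x$ be uniform in $D$, and let $g$ be a standard Gaussian vector. For nonnegative integers $a_i$,
$$\mathbb E\prod_ix_i^{2a_i}\le\prod_i\mathbb E\,g_i^{2a_i}.\tag{9}$$
Indeed, both distributions are rotation invariant, and $\mathbb E\|x\|^{2a}\le d^a\le\mathbb E\|g\|^{2a}$ for $a=\sum_i a_i$.

**Theorem 14.** *For $d\ge2$, $L\ge1$ and $0<\epsilon\le1$,*
$$N_L^{\rm out}(d,\epsilon)\le C\,d\,F_L(d/\epsilon),\qquad N_L^{\rm sym}(d,\epsilon)\le C\,d\,F_L(\sqrt d/\epsilon).$$

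**Proof.** We build networks with exactly $L$ hidden layers and at most $CdL\delta^{-1/(2L)}$ units, where $\delta=c\epsilon/d$ in the first case and $\delta=c\epsilon/\sqrt d$ in the second. Minimising over the depth then gives the theorem.

*Outer approximation.* Let $f(x)=\sum_i\phi(x_i)-d$. Since $\phi(t)\le t^2$, we have $D\subset P_f$.

Put $v=\sqrt{\phi(t)+\delta}$. We claim that $|t|\le v+\delta v^7$. If $|t|\le1$, then $t^2\le v^2$. If $|t|\ge1$, then $|t|\le2|t|-1\le v^2$, so
$$t^2\le v^2+\delta t^4\le v^2+\delta v^8\le(v+\delta v^7)^2.$$
It follows that $P_f$ lies in the image of $\sqrt{1+\delta}\,D$ under the coordinatewise map $v_i\mapsto v_i+\delta v_i^7$, which is odd and increasing. Expanding its Jacobian and applying (9),
$$|P_f|\le\int_{\sqrt{1+\delta}D}\prod_i(1+7\delta v_i^6)\,dv\le(1+\delta)^{d/2}\big(1+105\,\delta(1+\delta)^3\big)^d|D|\le e^{Cd\delta}|D|.$$
For $\delta=c\epsilon/d$ with $c$ small, this is at most $(1+\epsilon)|D|$.

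*Two-sided approximation.* For $d\le3$ the preceding construction suffices, so let $d\ge4$. We centre the coordinate errors so that they cancel. Put
$$T=\delta^{-1/4},\qquad\Omega=[-T,T]^d,\qquad\eta(t)=\min\{1,t^2-\phi(t)\},\qquad\bar\eta=\mathbb E\,\eta(g_1),$$
and define
$$f(x)=\sum_i\big(\phi(x_i)+\bar\eta-1+M\max(0,|x_i|-T)\big),\qquad M>0.$$
The last term takes two more units per coordinate in the first layer, and is carried along with the partial sums of (8).

Since $\phi\ge0$, we have $P_f\subset[-T-d/M,\,T+d/M]^d$. Choose $M$ so large that $|P_f\setminus\Omega|\le\epsilon|D|/2$. By (9) and Markov's inequality,
$$|D\setminus\Omega|\le105\,dT^{-8}|D|=105\,d\delta^2|D|.$$

Split the coordinates into two blocks, of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $Z_j$ be the sum of $\eta(x_i)-\bar\eta$ over block $j$. On $\Omega$ we have $f(x)=\|x\|^2-d-Z_1-Z_2$. Every misclassified point of $\Omega$ therefore belongs to one of the sets
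$$V_j=\big\{x:\ \big|\|x\|^2-d\big|\le2|Z_j(x)|\big\},\qquad j=1,2.$$

Write $|V_j|=(2\pi)^{d/2}\,\mathbb E\big[e^{\|g\|^2/2}\mathbf 1_{V_j}(g)\big]$ and condition on block $j$. The squared norm of the other block is chi-squared with at least $\lfloor d/2\rfloor\ge2$ degrees of freedom, so its density is at most $C/\sqrt d$. Hence
$$|V_j|\le\frac{C(2\pi e)^{d/2}}{\sqrt d}\,\mathbb E\big[|Z_j|e^{|Z_j|}\big]\le C|D|\,\mathbb E\big[|Z_j|e^{|Z_j|}\big],$$
where $Z_j=Z_j(g)$ and the last step is Stirling's formula.

The summands of $Z_j(g)$ are independent, centred and bounded by one, with variance at most $106\,\delta^2$. Thus $\mathbb E Z_j^2\le Cd\delta^2$ and $\mathbb E\,e^{\pm2Z_j}\le e^{Cd\delta^2}$. When $d\delta^2\le1$, Cauchy–Schwarz gives $|V_j|\le C\sqrt d\,\delta|D|$. Altogether,
$$|P_f\triangle D|\le\big(\epsilon/2+105\,d\delta^2+C\sqrt d\,\delta\big)|D|.$$
For $\delta=c\epsilon/\sqrt d$ with $c$ small, this is at most $\epsilon|D|$. ∎

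Theorems 4, 12 and 14 together prove Theorem 1.

### 6.3 Advantage of Each Additional Layer

Theorem 1 gives the following optimal orders for the number of units.

| Hidden layers | Outer approximation | Two-sided errors |
|---|---|---|
| $1$ | $d^{3/2}\epsilon^{-1/2}$ | $d^{5/4}\epsilon^{-1/2}$ |
| $2$ | $d^{5/4}\epsilon^{-1/4}$ | $d^{9/8}\epsilon^{-1/4}$ |
| fixed $L$ | $d^{1+1/(2L)}\epsilon^{-1/(2L)}$ | $d^{1+1/(4L)}\epsilon^{-1/(2L)}$ |
| unrestricted | $d\log(d/\epsilon)$ | $d\log(d/\epsilon)$ |

At any fixed depth, one more layer saves a power of both $d$ and $1/\epsilon$.

The last row is attained with $L=\lceil\ln Q\rceil$. The networks of Lemma 13 then have bounded width, so the number of nonzero weights is also $O(d\log(d/\epsilon))$. Conversely, if $lQ^{1/(2l)}\le C\ln Q$, then $s=(\ln Q)/l$ satisfies $e^{s/2}\le Cs$ and is bounded. Every network whose size has the optimal order therefore has $\Omega(\log(d/\epsilon))$ layers.

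## 7. Concluding Remarks

We have determined the size of rectifier classifiers for a spherical boundary at every depth. By affine invariance, the same bounds hold for all ellipsoids. For outer approximation, the number of cells meeting a sphere gives the correct answer. For two-sided errors their shape also matters: each cell has few defining inequalities, and this costs a factor $\sqrt d$ in accuracy.

We have not optimised the absolute constants, and the value of $\epsilon_0$ given by the proof is very small. The optimal number of nonzero weights at a fixed depth $L\ge2$ is not determined here.
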